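# Estimating the Conditional Tail Expectation of slowly mixing regenerative sequences faster than the ergodic average, at the minimax rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stationary regenerative sequence whose cycle sums are heavy-tailed with extreme value index $\gamma\in(1/2,1)$. Its empirical mean and empirical Conditional Tail Expectation (CTE) have errors of order $n^{\gamma-1}$ and stable limits, even if the observations are bounded. We construct an estimator which is asymptotically normal and faster by a power of $n$, and which does not use the regeneration times. We assume a second-order condition with parameter $\rho\in[-\gamma,0)$, tail bounds of index $\gamma$ on the absolute cycle sums and $\nu\in(1/2,\gamma]$ on the cycle lengths, and a regular quantile. In this model the minimax rate is $n^{-(1-\gamma+r)/(1+2r)}$, where $r=\min(-\rho,1-\nu)$. For the mean, observing the regeneration times would replace $r$ by $-\rho$. As an application, the probability of an interval is estimated from a Metropolis chain with uniform steps and Cauchy target at rate $n^{-2/5+\epsilon}$, instead of $n^{-1/3}$.

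**Keywords:** Conditional tail expectation, long memory, regeneration, Markov chain Monte Carlo, minimax rate.

## 1 Introduction

The risk of a loss with distribution function $F$ and quantile function $Q$ is commonly measured by the Conditional Tail Expectation
$$\mathbb C_\alpha=\frac1{1-\alpha}\int_\alpha^1Q(s)\,ds .$$
The level $\alpha\in[0,1)$ is fixed here, and $\alpha=0$ gives the mean. Replacing $F$ by the empirical distribution function $F_n$ of $X_1,\dots,X_n$ gives the empirical estimator $\widehat{\mathbb C}_{n,\alpha}$. It is asymptotically normal for independent losses with finite variance (Brazauskas *et al.*, 2008).

When the tail is close to a Pareto tail with index $\gamma\in(1/2,1)$, its error is of order $n^{\gamma-1}$ and its limit is stable. In the line of Peng (2001), Necir *et al.* (2010) replaced the $k$ largest observations by a fitted tail. Deme *et al.* (2015) identified the bias of that estimator and corrected it. These estimators have Gaussian limits, and their errors are of the smaller order $n^{\gamma-1}k^{1/2-\gamma}$.

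Stable limits have a second source, namely dependence. A bounded sequence which is occasionally trapped for a long time has averages that behave like those of an infinite-variance sample. This occurs in renewal models of long memory (Taqqu and Levy, 1986) and for slowly mixing Markov chains (Jara *et al.*, 2009). The central limit theorem also fails for standard Monte Carlo samplers on heavy-tailed targets, see Jarner and Roberts (2007) and Brešar *et al.* (2025). For rapidly mixing chains with unknown kernel, the ergodic average is efficient (Greenwood and Wefelmeyer, 1995). One may therefore ask whether its slow rate under long memory is a limit of the data or only of the estimator.

Existing tail corrections do not answer this question. Hill (2015) corrects the marginal tail of a rapidly mixing series, but a bounded series has no such tail to correct. Bertail *et al.* (2009) apply extreme value methods to the cycles of a Markov chain, which must be observed or reconstructed from its transition density. We observe only a real sequence, for instance a noisy function of a hidden chain.

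We prove three things, for sequences with independent cycles that satisfy the tail and second-order conditions of Section 2.

- The gain $k^{1/2-\gamma}$ and the Gaussian limit of the independent case can be obtained without locating any cycle.
- With a suitable $k$, the resulting rate is minimax.
- For the mean, hiding the cycles leaves the rate unchanged when $-\rho\le1-\nu$, and costs a power of $n$ otherwise.

We know of no earlier result of these kinds for unobserved cycles.

The estimator fits a stable characteristic function to block sums. Estimation of stable parameters from a few frequencies goes back to Press (1972). Jacod and Todorov (2014) combine frequencies to remove a bias, and Buriticá and Naveau (2023) fit stable laws to block sums to estimate return levels. Our upper bound rests on Wald's exponential martingale. The lower bound combines a two-point argument, as in Hall and Welsh (1984), with a stopping time built from its occupation measure, as in Rost (1971).

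Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

Let $(X_t)_{t\in\mathbb Z}$ be a real sequence with marginal $F$, and let $\dots<T_{-1}<0\le T_0<T_1<\cdots$ be random integers. Let $\mathcal F_l$ be generated by both up to time $T_l$. We assume that $(X_t,\mathbf 1\{t\in\{T_l\}\})$ is stationary. We also assume that the cycles $(X_t,\ T_{l-1}<t\le T_l)$, $l\ge1$, are identically distributed, the $l$th being independent of $\mathcal F_{l-1}$. Every function of a stationary Harris chain with a one-step minorization has this structure (Nummelin, 1978).

If $\alpha=0$, put $Y_t=X_t$. Otherwise put $q=Q(\alpha)$ and
$$Y_t=q+\frac{(X_t-q)_+}{1-\alpha}.$$
Then $\mathbb C_\alpha=\mathbb EY_t$, and $q$ minimizes $y+\mathbb E(X_t-y)_+/(1-\alpha)$ (Rockafellar and Uryasev, 2002). For a generic cycle, let $\tau$ be its length and
$$\xi=\sum_{\text{cycle}}(Y_t-\mathbb C_\alpha),\qquad \xi^*=\sum_{\text{cycle}}|Y_t-\mathbb C_\alpha| .$$
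Throughout,
$$\tfrac12<\nu\le\gamma<1,\qquad-\gamma\le\rho<0,\qquad a=1/\gamma,\qquad r=\min(-\rho,1-\nu).$$

**Condition $(\mathcal M)$.** *For all $x>0$, $\mathbb P(\tau>x)\le Kx^{-1/\nu}$ and $\mathbb P(\xi^*>x)\le Kx^{-1/\gamma}$.*

**Condition $(\mathcal R)$.** *There are a complex $\lambda$ and a real $\sigma$, with $\operatorname{Re}\lambda\ge1/K$ and $|\lambda|+|\sigma|\le K$, such that*
$$|\mathbb Ee^{iu\xi}-1+\lambda u^a+\sigma u^2|\le Ku^{a(1-\rho)},\qquad0<u\le1 .$$

**Condition $(\mathcal Q)$.** *If $\alpha>0$, then $F(q)=\alpha$ and $|F(y)-\alpha|\ge\min(|y-q|,1)/K$ for all $y$.*

Let $\mathcal P=\mathcal P(\gamma,\rho,\nu,K)$ be the set of laws satisfying these conditions. Condition $(\mathcal M)$ allows $\mathbb E\tau^2=\infty$, and thus non-summable correlations. Condition $(\mathcal R)$ holds for some $K$ under the usual second-order assumption
$$\mathbb P(\pm\xi>x)=c_\pm x^{-a}+O(x^{-a(1-\rho)}),\qquad c_++c_->0,$$
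provided $a(1-\rho)\ne2$. To see this, insert the assumption in $\mathbb Ee^{iu\xi}-1=\sum_\pm\pm iu\int_0^\infty(e^{\pm iux}-1)\mathbb P(\pm\xi>x)\,dx$.

### 2.1 Asymptotic normality of a block estimator

Define $\widehat Y_t$ as $Y_t$, with the empirical quantile $\hat q$ in place of $q$. Then $\widehat{\mathbb C}_{n,\alpha}=n^{-1}\sum_t\widehat Y_t$. For a block length $m$, put $k=\lfloor n/m\rfloor$ and
$$B_j=\sum_{(j-1)m<t\le jm}\widehat Y_t,\qquad\hat\phi(u)=\frac1k\sum_{j=1}^ke^{iuB_j},\qquad\hat u=\inf\{u>0:|\hat\phi(u)|\le1/2\}.$$
Let $L=(L_0,L_1,L_2)$ be the values at $u_h=2^{-h}\hat u$, $h=0,1,2$, of the continuous logarithm of $\hat\phi$ that vanishes at $0$. Set
$$R(L)=\frac{\operatorname{Re}(4L_1-L_0)}{\operatorname{Re}(4L_2-L_1)},\qquad\Theta(L)=\frac{\operatorname{Im}(R(L)L_1-L_0)}{R(L)/2-1},\qquad\widetilde{\mathbb C}_{n,m}=\frac{\Theta(L)}{m\hat u}.\tag{1}$$
If (1) is undefined, use $\widehat{\mathbb C}_{n,\alpha}$. The differences in $R$ cancel the bias due to $\sigma u^2$, so that $R$ estimates $2^a$. Then $\Theta$ removes the stable part of the phase.

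With $D\Theta$ the real differential of $\Theta$, the variance is estimated by
$$\hat s^2=\frac1k\sum_{j=1}^k\Big\{D\Theta(L)\cdot\big(e^{iu_hB_j}/\hat\phi(u_h)-1\big)_{h=0,1,2}\Big\}^2 .$$

**Theorem 1.** *Fix a law in $\mathcal P$.*

*(i) We have $n^{1-\gamma}(\widehat{\mathbb C}_{n,\alpha}-\mathbb C_\alpha)\xrightarrow{\mathcal D}Z$, where $\mathbb Ee^{ivZ}=\phi_\infty(v):=\exp(-\lambda v^a/\mathbb E\tau)$ for $v\ge0$.*

*(ii) If $k\to\infty$ and $\sqrt k\,m^{-r}\to0$, then*
$$n^{1-\gamma}k^{\gamma-1/2}(\widetilde{\mathbb C}_{n,m}-\mathbb C_\alpha)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal{AV}),\qquad\frac{m\hat u\sqrt k}{\hat s}(\widetilde{\mathbb C}_{n,m}-\mathbb C_\alpha)\xrightarrow{\mathcal D}\mathcal N(0,1),$$
*where $\mathcal{AV}\in(0,\infty)$ is given in (8).*

The normalization is that of Deme *et al.* (2015), with the number of blocks in place of the number of order statistics. The second limit gives Gaussian confidence intervals.

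### 2.2 The minimax rate

Write $e_n(r)=n^{-(1-\gamma+r)/(1+2r)}$. The exponent equals $1-\gamma$ at $r=0$ and increases strictly with $r$.

**Theorem 2.** *(i) If $m=\lceil n^{1/(1+2r)}\rceil$, then $\widetilde{\mathbb C}_{n,m}-\mathbb C_\alpha=O_{\mathbb P}(e_n(r))$ uniformly over $\mathcal P$.*

*(ii) If $K$ is large enough, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb P\big(|\hat\theta-\mathbb C_\alpha|\ge c\,e_n(r)\big)\ge1/3,$$
*the infimum being over all estimators based on $X_1,\dots,X_n$. When $\nu=\gamma$, this remains true for the subclass of sequences with values in $[0,1]$.*

The next result shows that the ceiling $1-\nu$ is due to the cycles being hidden.

**Theorem 3.** *Let $\alpha=0$ and let $K$ be large enough. If the regeneration times in $[0,n]$ are also observed, the minimax rate over $\mathcal P$, in the sense of Theorem 2, is $e_n(-\rho)$.*

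### 2.3 Choice of the block length

Let $\mathcal D_n$ be the set of powers of two not exceeding $n/\log^4n$. For $m\in\mathcal D_n$ put $w_m=(\log n)/(m\hat u\sqrt k)$. Following Lepski (1990), let $\hat m$ be the smallest $m\in\mathcal D_n$ such that $|\widetilde{\mathbb C}_{n,m}-\widetilde{\mathbb C}_{n,m'}|\le w_{m'}$ for all $m'\ge m$ in $\mathcal D_n$. This rule uses none of $\gamma,\rho,\nu,K$.

**Theorem 4.** *We have $\widetilde{\mathbb C}_{n,\hat m}-\mathbb C_\alpha=O_{\mathbb P}(e_n(r)\log n)$ uniformly over each class $\mathcal P(\gamma,\rho,\nu,K)$.*

## 3 Examples

The rates in this section are upper bounds. Optimality is asserted for $\mathcal P$, not for these smaller models.

### 3.1 Losses driven by a hidden regime

Suppose that two unobserved regimes alternate, with independent durations $\tau'$ and $\tau''$. Assume $\mathbb P(\tau'>x)=cx^{-a}+O(x^{-a-1})$ with $c>0$, and $\mathbb E\tau''^3<\infty$. Given the regimes, the losses are independent and bounded, with one law for each regime. Assume $(\mathcal Q)$, and that $Y_t$ has different means in the two regimes.

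Let $\chi_1,\chi_2$ be the characteristic functions of $Y_t-\mathbb C_\alpha$ in the two regimes. Then $\mathbb Ee^{iu\xi}=\mathbb E[\chi_1(u)^{\tau'}]\,\mathbb E[\chi_2(u)^{\tau''}]$. For $\operatorname{Re}z\ge0$, integration by parts gives
$$\mathbb Ee^{-z\tau'}=1-z\mathbb E\tau'+c'z^a+c''z^2+O(|z|^{a+1}),$$
with $c'>0$ and $c''$ real. Taking $z=-\log\chi_1(u)$ yields $(\mathcal R)$ with $\rho=-\gamma$, and $(\mathcal M)$ holds with $\nu=\gamma$. The error therefore falls from $n^{-(1-\gamma)}$ to $n^{-2(1-\gamma)/(3-2\gamma)}$. The exponent is almost doubled when $\gamma$ is close to one.

### 3.2 The random walk Metropolis algorithm

Let $\pi$ be a centered Student law with $d\in(0,2)$ degrees of freedom. Let $(\Phi_t)$ be the Metropolis chain for $\pi$ with proposed steps uniform on $[-1,1]$. Let $f$ be bounded and measurable, with $f(x)=f_\pm+O(1/|x|)$ as $x\to\pm\infty$. Assume that $f_+$ and $f_-$ are not both equal to $\pi(f)$. Take $X_t=f(\Phi_t)$ and $\alpha=0$.

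**Theorem 5.** *The stationary sequence belongs to $\mathcal P$, for some $K$, whenever*
$$\gamma=\nu=\frac2{2+d},\qquad0<-\rho<\frac{\min(1,2-d)}{2+d}.$$
*The conclusions of Theorem 1 hold for every starting point.*

For the Cauchy law, the ergodic average thus has a stable error of order $n^{-1/3}$. With $m=\lfloor n^\theta\rfloor$ and $3/5<\theta<1$, estimator (1) has a Gaussian error of order $n^{\theta/6-1/2}$. This exponent tends to $-2/5$ as $\theta\downarrow3/5$.

## 4 Proofs

Write $\mu=\mathbb C_\alpha$ and $b=m^\gamma$. Positive constants $c,C$ may change from line to line. In the upper bounds they are uniform over $\mathcal P$. Note that $1\le\mathbb E\tau\le C$.

We use the following standard fact (Thorisson, 2000). The cycle containing a fixed time has the length-biased law, and the position of that time within it is uniform. In particular $\mathbb E\xi=0$. Denote by $\xi^*_{(t)}$ the value of $\xi^*$ for the cycle containing $t$.

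**Lemma 1.** *(a) Let $\eta_l$ be i.i.d. and centered, with $\mathbb P(|\eta_1|>x)\le Cx^{-1/\theta}$ for some $\theta\in(1/2,1)$. Then $S^*=\max_{l\le m}|\eta_1+\dots+\eta_l|$ satisfies $\mathbb P(S^*>xm^\theta)\le Cx^{-1/\theta}$ and $\mathbb ES^*\le Cm^\theta$.*

*(b) If $I_t=\mathbf 1\{X_t\le y\}$ or $I_t=\mathbf 1\{t\in\{T_l\}\}$, then $\mathbb E|\sum_{t=1}^m(I_t-\mathbb EI_t)|\le Cm^\nu$.*

*(c) We have $\mathbb E\min(1,\xi^*_{(t)}/b)\le Cm^{\nu-1}$.*

**Proof of Lemma 1.** (a) Truncate at $xm^\theta$. Some variable is affected with probability at most $Cx^{-1/\theta}$. The centering changes by at most $Cm^\theta x^{1-1/\theta}$, which is below $xm^\theta/2$ for large $x$. Kolmogorov's inequality for the truncated variables gives the bound $Cx^{-1/\theta}$.

(b) Part (a) applies to the complete cycles. Each of the two incomplete cycles contributes at most $\mathbb E[\tau\min(\tau,m)]\le Cm^{2-1/\nu}\le Cm^\nu$.

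(c) By the Hardy–Littlewood rearrangement inequality and $\nu+\gamma>1$,
$$\mathbb E[\tau\min(1,\xi^*/b)]\le C\int_0^1s^{-\nu}\min(1,(ms)^{-\gamma})\,ds\le Cm^{\nu-1}.\qquad\blacksquare$$

Put
$$Z_j=b^{-1}\sum_{(j-1)m<t\le jm}(Y_t-\mu),\qquad\phi_m(v)=\exp\{-(\lambda v^a+\sigma m^{1-2\gamma}v^2)/\mathbb E\tau\}.$$
The next lemma takes the place of a mixing argument.

**Lemma 2.** *Fix $V>0$. For large $m$ there are continuous processes $D_j$ on $[0,V]$, bounded by $C$ and vanishing at $0$, which are martingale differences in $j$ and satisfy*
$$\mathbb E\sup_{v\le V}|e^{ivZ_j}-\phi_m(v)(1+D_j(v))|\le Cm^{-r},\tag{2}$$
$$\mathbb E|D_j(v)-D_j(w)|^2\le C|v-w|^a.\tag{3}$$
*If $\tau\equiv1$, the bound in (2) can be replaced by $Cm^\rho$.*

**Proof of Lemma 2.** Let $\psi(v)=\log\mathbb Ee^{iv\xi/b}$. By $(\mathcal R)$, uniformly on $[0,V]$,
$$|\psi|\le C/m,\qquad m\psi/\mathbb E\tau=\log\phi_m+O(m^\rho).\tag{4}$$
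Since $\mathbb E\xi=0$, we also have $|\psi'|\le Cb^{-1}\mathbb E[|\xi|\min(1,|\xi|/b)]\le C/m$.

The variables $N_j=\min\{l\ge0:T_l\ge jm\}$ are bounded stopping times for $(\mathcal F_l)$. Their difference $\Delta_j=N_j-N_{j-1}$ counts the regenerations in $[(j-1)m,jm)$, so $\Delta_j\le m$. Set
$$Z_j'=b^{-1}\sum_{N_{j-1}<l\le N_j}\xi_l,\qquad D_j(v)=\exp\{ivZ_j'-\Delta_j\psi(v)\}-1 .$$
These processes are bounded by (4). Optional stopping of Wald's martingale gives $\mathbb E[D_j(v)\mid\mathcal F_{N_{j-1}}]=0$.

We have $|Z_j-Z_j'|\le(\xi^*_{((j-1)m)}+\xi^*_{(jm)})/b$ and $e^{ivZ_j'}=(1+D_j(v))e^{\Delta_j\psi(v)}$. By (4), the supremum in (2) is at most
$$C\min(1,|Z_j-Z_j'|)+C|\Delta_j-m/\mathbb E\tau|/m+Cm^\rho .$$
Lemma 1(b,c) now gives (2). The first two terms vanish when $\tau\equiv1$.

Finally,
$$|D_j(v)-D_j(w)|\le C\min(1,|v-w||Z_j'|)+C|v-w|.$$
Lemma 1(a), applied to the cycles after $N_{j-1}$, gives $\mathbb P(|Z_j'|>x)\le Cx^{-a}$. This proves (3). ∎

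By orthogonality, $\mathbb G=k^{-1/2}\sum_{j\le k}D_j$ also satisfies (3). As $a>1$, Kolmogorov's continuity criterion shows that $\mathbb E\sup|\mathbb G|^2\le C$ and that these processes are stochastically equicontinuous.

Put $\widehat Z_j=(B_j-m\mu)/b$ and $\phi^\circ(v)=k^{-1}\sum_je^{iv\widehat Z_j}$.

**Lemma 3.** *For $M\ge1$ and large $n$ there is an event $E_M$, not depending on $m$, such that $\mathbb P(E_M^c)\le C/M$ and*
$$\mathbb E\Big[k^{-1}\sum_j|\widehat Z_j-Z_j|;E_M\Big]\le CMn^{\nu-1}.$$
*Consequently, on $[0,V]$ and for large $m$,*
$$\phi^\circ=\phi_m(1+k^{-1/2}\mathbb G)+\varrho_m,\qquad\mathbb E[\sup|\varrho_m|;E_M]\le CMm^{-r}.\tag{5}$$

**Proof of Lemma 3.** If $\alpha=0$, then $\widehat Z_j=Z_j$. Otherwise let $E_M=\{|\hat q-q|\le Mn^{\nu-1}\}$. Condition $(\mathcal Q)$ and Lemma 1(b) at $y=q\pm Mn^{\nu-1}$ give $\mathbb P(E_M^c)\le C/M$. We have
$$(1-\alpha)(\widehat Y_t-Y_t)=(\hat q-q)(\mathbf 1\{X_t\le q\}-\alpha)+\delta_t,\qquad|\delta_t|\le|\hat q-q|,$$
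and $\delta_t=0$ unless $q<X_t<\hat q$ or $\hat q<X_t\le q$. There are at most $n|F_n(q)-\alpha|$ such indices. By Lemma 1(b), the expectation is at most
$$CMn^{\nu-1}(m^\nu+mn^{\nu-1})/b\le CMn^{\nu-1},$$
because $\nu\le\gamma$. Together with (2), this gives (5). ∎

**Lemma 4.** *There are $V,\eta_0>0$ such that the following holds for large $m$. Apply (1) to any numbers $B_j=m\theta+bz_j$. Let $\phi(v)=k^{-1}\sum_je^{ivz_j}$, and suppose that $\eta=\sup_{[0,V]}|\phi-\phi_m|\le\eta_0$. Then (1) is defined, $\hat v=b\hat u\in[c,V]$, and*
$$m\hat u(\widetilde{\mathbb C}_{n,m}-\theta)=D\Theta(\ell)\cdot\big(\phi(v_h)/\phi_m(v_h)-1\big)_h+O(\eta^2),\tag{6}$$
*where $v_h=2^{-h}\hat v$ and $\ell_h=\log\phi_m(v_h)$. In particular,*
$$|\widetilde{\mathbb C}_{n,m}-\theta|\le Cm^{\gamma-1}\eta.\tag{7}$$

**Proof of Lemma 4.** Choose $V$ such that $|\phi_m(V)|\le1/4$ for large $m$. The function $|\phi_m|$ exceeds $3/4$ on some $[0,c]$ and is bounded below on $[0,V]$. For small $\eta_0$ this locates $\hat v$ and gives
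$$L_h=i2^{-h}m\hat u\theta+\ell_h+\log\big(\phi(v_h)/\phi_m(v_h)\big),$$
with the principal logarithm in the last term. The first term adds exactly $m\hat u\theta$ to $\Theta$ and leaves $D\Theta$ unchanged. Moreover,
$$\operatorname{Re}(4\ell_2-\ell_1)=-(2^{2-a}-1)v_1^a\operatorname{Re}\lambda/\mathbb E\tau$$
is bounded away from zero, $R(\ell)=2^a>2$, and $\Theta(\ell)=0$. Thus $\Theta$ has bounded derivatives on a neighbourhood of $\ell$ of fixed size. Taylor's formula gives (6). ∎

**Proof of Theorem 1.** For (i), take $m=n$. Then (2) gives $\mathbb Ee^{ivZ_1}\to\phi_\infty(v)$, and Lemma 3 gives $\widehat Z_1-Z_1=o_{\mathbb P}(1)$.

For (ii), (5) shows that $\phi^\circ\to\phi_\infty$ locally uniformly in probability. Hence $\hat v\to v_*$, the solution of $|\phi_\infty(v_*)|=1/2$. Let $v_h^*=2^{-h}v_*$, $\ell_h^*=\log\phi_\infty(v_h^*)$, and
$$H(z)=D\Theta(\ell^*)\cdot\big(e^{iv_h^*z}/\phi_\infty(v_h^*)-1\big)_h,\qquad\mathcal{AV}=\mathbb EH^2(Z)/v_*^2.\tag{8}$$
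The function $H$ is a nonzero trigonometric polynomial and $Z$ has a density, so $0<\mathcal{AV}<\infty$.

By (5), (6) and the equicontinuity of $\mathbb G$,
$$m\hat u\sqrt k(\widetilde{\mathbb C}_{n,m}-\mu)=k^{-1/2}\sum_jd_j+o_{\mathbb P}(1),\qquad d_j=D\Theta(\ell^*)\cdot(D_j(v_h^*))_h .$$
The $d_j$ are bounded martingale differences, and $\max_j\mathbb E|d_j-H(Z_j)|\to0$ by (2). Since $H^2$ is also a trigonometric polynomial, Lemma 2 on $[0,2V]$ gives $k^{-1}\sum_jH^2(Z_j)\to\mathbb EH^2(Z)$ in probability. The same limit thus holds for $k^{-1}\sum_jd_j^2$. The martingale central limit theorem (McLeish, 1974) yields the limit $\mathcal N(0,\mathbb EH^2(Z))$.

Expanding the square expresses $\hat s^2$ through $D\Theta(L)$ and the values of $\phi^\circ$ at $v_h$ and $v_h\pm v_{h'}$. Hence $\hat s^2\to\mathbb EH^2(Z)$ in probability. As $m\hat u=m^{1-\gamma}\hat v$ and $km\sim n$, both assertions follow. ∎

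**Proof of Theorem 2(i).** By (5) and (7), the error is $O_{\mathbb P}(m^{\gamma-1}(k^{-1/2}+m^{-r}))$, uniformly over $\mathcal P$. ∎

**Proof of Theorem 2(ii).** Let $m=Mn^{1/(1+2r)}$ and $b=m^\gamma$, with $M$ a large constant. We construct laws $\mathbb P_\varepsilon$ for $\varepsilon=0$ and $\varepsilon=m^{-r}$. In this proof $n$ is large, and $c,C$ do not depend on $M$ or $K$.

**Step 1. Two sequences.** Let $U$ have the Beta$(a-1,2-a)$ law. For $y>0$ put
$$h_0(y)=\frac{y^{-a-1}}{\Gamma(-a)},\qquad h_1(y)=b^{-a-1}\mathbb E[U^2e^{-Uy/b}].$$
The density of $U$ is of order $s^{a-2}$ as $s\to0$, so $h_1\le Ch_0$. Also $\int h_1\le1/m$ and $\int yh_1=b^{1-a}$. The beta integral $\mathbb E(z+U/b)^{-1}=z^{a-2}(z+1/b)^{1-a}$ gives
$$\int_0^\infty(e^{iuy}-1-iuy)(h_0-\varepsilon h_1)(y)\,dy=(-iu)^a(1-\varepsilon\chi(u)),\qquad\chi(u)=(1-iub)^{1-a}.\tag{9}$$
Note that $\chi$ is the characteristic function of the gamma law with shape $a-1$ and scale $b$.

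Let $W$ have density $p(h_0-\varepsilon h_1)$ on $[1,\infty)$ and a constant density on $[0,1)$, where $p>0$ is small and fixed. From $W$ we form a *spell* in one of two ways:

- (A) the single value $W$;
- (B) $\lfloor W\rfloor$ ones, followed by the fractional part $\{W\}$.

Version (B) is used for the bounded subclass, when $\nu=\gamma$. Let $(X_t)$ be the stationary concatenation of independent spells. For small $p$, its marginal has a density between $c$ and $C$ on $[0,1)$, and $q\le(1+\alpha)/2$. Thus $(\mathcal Q)$ holds. If $\alpha=0$ we put $q=0$.

**Step 2. Testing and separation.** The chi-square divergence between the two laws of $W$ is at most $C\varepsilon^2/m=CM^{-1-2r}/n$. The sample is a function of $n$ independent spells and, in version (B), of an initial length-biased spell with a uniform position in it. The two laws of this initial spell are at total variation distance $O(\varepsilon b^{1-a})$. For large $M$, the laws of the sample are therefore at distance at most $1/3$.

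Passing from $\mathbb P_0$ to $\mathbb P_\varepsilon$ lowers $\mathbb EW$ by $p\varepsilon b^{1-a}(1+o(1))$. It changes expectations of bounded functions of $W$ by $O(\varepsilon b^{-a})$ only. For $0\le y\le(1+\alpha)/2$, the quantity $\mathbb E(X_t-y)_+$ equals
$$\mathbb EW-\mathbb E\min(W,y)\quad\text{in (A)},\qquad1-y-\frac{\mathbb E[1-y-(\{W\}-y)_+]}{\mathbb E\lfloor W\rfloor+1}\quad\text{in (B)}.$$
In both cases it decreases by at least $c\varepsilon b^{1-a}$. Take for $y$ the quantile under $\mathbb P_0$ and use the minimizing property of $q$. Then $\mathbb C_\alpha$ decreases by at least
$$c\varepsilon b^{1-a}=cM^{\gamma-1-r}e_n(r).$$
The two-point inequality proves the theorem once both sequences are given regeneration times satisfying $(\mathcal M)$ and $(\mathcal R)$.

**Step 3. Spell sums.** The sum of $Y_t-\mu$ over a spell has the form $s\zeta$, where
$$\zeta=W+w(W),\qquad|w|\le C,\qquad\mathbb E\zeta=0,\qquad c\le s\le C.$$
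Here $s=1/(1-\alpha)$ in (A), and $s=q+(1-q)/(1-\alpha)-\mu$ in (B).

In (A), the spell sum maps $[q,\infty)$ affinely onto $[q-\mu,\infty)$. In (B), it maps each $[l+q,l+1)$ affinely onto $[sl+q-\mu,s(l+1))$. As $q-\mu\le-c$, the law $G$ of $\zeta$ satisfies, for some fixed $c_0\in(0,1/2)$,
$$G(dy)\ge c(1+|y|)^{-a-1}dy\quad\text{on }[-c_0,\infty).\tag{10}$$

The law of $W$ differs from the measure $p(h_0-\varepsilon h_1)\,dy$ only on $[0,1)$. Moreover $\mathbb E|e^{iuW}-1-iuW|\le Cu^a$. Expanding $e^{iuw(W)}$ and using (9), we get
$$\mathbb Ee^{iu\zeta}=1+p(-iu)^a(1-\varepsilon\chi(u))-\sigma'u^2+O(u^{a+1}),\tag{11}$$
with $\sigma'$ real and bounded. Note that $\operatorname{Re}(-i)^a<0$.

If $\varepsilon=0$ or $r=-\rho$, take the spells as cycles. Condition $(\mathcal M)$ is clear. Condition $(\mathcal R)$ follows from (11), because $\varepsilon|\chi(u)-1|\le2\varepsilon(ub)^{-a\rho}\le2u^{-a\rho}$.

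**Step 4. Merging spells.** It remains to treat $\varepsilon=m^{\nu-1}$. We merge spells into cycles so as to cancel the factor $1-\varepsilon\chi$ in (11).

Let $g_0$ be the sum over $j\ge1$ of $\varepsilon^j$ times the gamma density with shape $a_j=j(a-1)$ and scale $b$. Let $g=\kappa*g_0$, where $\kappa$ is a smooth symmetric probability density supported in $[-c_0,c_0]$. Then $\int g\le2\varepsilon$, $g$ vanishes below $-c_0$, and its Fourier transform satisfies
$$1+\hat g(u)=(1-\varepsilon\chi(u))^{-1}+O(u^2).\tag{12}$$
We also have
$$|g^{(l)}(y)|\le C\varepsilon b^{1-a}(1+|y|)^{a-2-l}e^{-y/(2b)},\qquad l=0,1,2.\tag{13}$$
Indeed, put $z=y/b$. The operator $y^l(d/dy)^l$ multiplies the $j$th term of $g_0$ by at most $C(j+z)^l$ in absolute value, and $z^{a_j-a_1}e^{-z/4}\le j4^j\Gamma(a_j)$. Summing over $j$ gives $|g_0^{(l)}(y)|\le C\varepsilon b^{1-a}y^{a-2-l}e^{-z/2}$. This proves (13) for $y\ge1$. For $y<1$, differentiate $\kappa$ instead.

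Consider the signed measure of total mass one
$$\Pi=G+g*G-g .$$
For $y\ge2$, since $\mathbb E\zeta=0$ and $g\ge0$,
$$\begin{aligned}g(y)-\mathbb Eg(y-\zeta)&\le\sup_{[y/2,3y/2]}|g''|\ \mathbb E[\zeta^2;|\zeta|\le y/2]+\mathbb E\big[g(y)+|g'(y)\zeta|;|\zeta|>y/2\big]\\&\le C\varepsilon b^{1-a}y^{-2}e^{-y/(4b)}\le C\varepsilon y^{-a-1}.\end{aligned}$$
For $y<2$ we have $g(y)\le C\varepsilon$. Hence $\Pi$ is a probability measure, and it satisfies (10) with a smaller constant. By (13), $g\le C\varepsilon b^a\,\Pi=Cm^\nu\Pi$ as measures. So $\varpi=dg/d(\Pi+g)$ has a version with $0\le\varpi\le1-cm^{-\nu}$.

Let $S_j=\zeta_1+\dots+\zeta_j$. After spell $j$, continue the cycle with probability $\varpi(S_j)$, and otherwise end it. Let $J$ be the number of spells in the cycle, and let $g_j=\mathbb P(S_j\in\cdot\,,J>j)$. Then
$$g_1=\varpi G,\qquad g_{j+1}=\varpi\,(g_j*G),\qquad g=\varpi\,(G+g*G).$$
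Iterating the last identity gives $g=\sum_{j\ge1}g_j$, because $\sup\varpi<1$. Therefore $S_J$ has law $(1-\varpi)(G+g*G)=\Pi$.

Repeating this rule produces i.i.d. cycles and leaves the sequence of spells unchanged. The stationary law of $(X_t)$, which is the Cesàro limit of the laws of the shifted sequence, is unchanged as well.

**Step 5. The conditions for the merged cycles.** Since $\sum_{j\ge1}\mathbb P(J>j)\le2\varepsilon$ and $\varepsilon=(m^\nu)^{1-1/\nu}$,
$$\mathbb P(J>2j)\le\frac{2\varepsilon}j\exp(-cj/m^\nu)\le Cj^{-1/\nu}.$$
Wald's identities, applied after truncation at $y\ge1$, give
$$\mathbb P\Big(\sum_{j\le J}(1+W_j)>Cy\Big)\le\mathbb P(J>y)+\mathbb EJ\,\big\{\mathbb P(W>y)+y^{-2}\mathbb E\min(W,y)^2\big\}\le Cy^{-a}.$$
This sum dominates $c\xi^*$ in both versions. It dominates $\tau$ in (B), while $\tau=J$ in (A). Thus $(\mathcal M)$ holds.

Finally, the definition of $\Pi$, (11) and (12) give
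$$\mathbb Ee^{iuS_J}-1=(\mathbb Ee^{iu\zeta}-1)(1+\hat g(u))=p(-iu)^a-\frac{\sigma'u^2}{1-\varepsilon\chi(u)}+O(u^{a+1}).$$
Replacing $\chi(u)$ by $1$ costs at most $Cu^2\varepsilon(ub)^{a-1}\le Cu^{a+1}$, since $\varepsilon b^{a-1}=m^{\nu-\gamma}\le1$. So $\xi=sS_J$ satisfies $(\mathcal R)$ with $\rho=-\gamma$, and hence with every $\rho\in[-\gamma,0)$. ∎

**Proof of Theorem 3.** For the lower bound, use Steps 1–3 above in version (A), with $-\rho$ in place of $r$. There $\tau\equiv1$, so the regeneration times carry no information.

For the upper bound, keep the first $n'=\lfloor cn\rfloor$ cycles, where $c=1/(2\sup_{\mathcal P}\mathbb E\tau)$. They are observed with probability tending to one uniformly. Let $\bar\tau$ be their mean length. Group them into blocks of $m=\lceil n^{1/(1-2\rho)}\rceil$ cycles.

Given $\theta$, let $A(\theta)$ be estimator (1) applied to the sums of $X_t-\theta$ over these blocks. Such a sum equals
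$$m(\mu-\theta)\mathbb E\tau+\sum_l\xi_l+(\mu-\theta)\sum_l(\tau_l-\mathbb E\tau).$$
Apply Lemma 2 to the i.i.d. sequence $(\xi_l)$, Lemma 1(a) to the last sum, and then (7). For any random $\theta=\mu+o_{\mathbb P}(1)$, we obtain
$$A(\theta)=(\mu-\theta)\mathbb E\tau+O_{\mathbb P}(e_n(-\rho))+|\mu-\theta|\,O_{\mathbb P}(m^{\nu-1}).$$
As $\bar\tau-\mathbb E\tau=O_{\mathbb P}(n^{\nu-1})$, the update $\theta'=\theta+A(\theta)/\bar\tau$ satisfies
$$|\theta'-\mu|\le O_{\mathbb P}(m^{\nu-1})|\theta-\mu|+O_{\mathbb P}(e_n(-\rho)),$$
uniformly over $\mathcal P$. Start from the average of $X_t$ over the $n'$ cycles, which is uniformly consistent by Lemma 1(a). A fixed number of updates reaches the rate $e_n(-\rho)$. ∎

**Proof of Theorem 4.** Take $m_*\in\mathcal D_n$ of order $n^{1/(1+2r)}$. The sum of $\sqrt k\,m^{-r}$ over $m\ge m_*$ in $\mathcal D_n$ is bounded. In (5), apply Chebyshev's inequality to $\sup|\mathbb G|$ and Markov's inequality to $\sup|\varrho_m|$. With probability tending to one uniformly,
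$$\sup_{[0,V]}|\phi^\circ-\phi_m|\le(\log n)^{2/3}k^{-1/2}\quad\text{for all these }m.$$
On this event Lemma 4 applies to all of them. It gives
$$|\widetilde{\mathbb C}_{n,m}-\mu|\le C(\log n)^{2/3}m^{\gamma-1/2}n^{-1/2},\qquad w_m\asymp(\log n)\,m^{\gamma-1/2}n^{-1/2}.$$
Since $\gamma>1/2$, the value $m_*$ passes all comparisons for large $n$. Hence $\hat m\le m_*$ and $|\widetilde{\mathbb C}_{n,\hat m}-\mu|\le2w_{m_*}\le Ce_n(r)\log n$. ∎

**Proof of Theorem 5.** Here $a=1+d/2$. Write $\langle x\rangle=1+|x|$, and let $P$ be the kernel. For large positive $x$, a step $z$ is accepted with probability $1-(d+1)z_+/x+O(x^{-2})$. By symmetry and Taylor's formula, for smooth $g$ and $|x|\ge3$,
$$Pg-g=\frac16\Big(g''-\frac{d+1}xg'\Big)+O\Big(\sum_{l=1}^3|x|^{l-3}\sup_{[x-1,x+1]}|g^{(l)}|\Big).\tag{14}$$

**Step 1. Regeneration.** Let $I=[-1/2,1/2]$. Then $P(x,\cdot)\ge c\mathbf 1_I(x)\pi(\cdot\mid I)$. End a cycle whenever this part of the kernel is used. Both parts of the kernel are $\pi$-reversible, so the stationary split chain is reversible.

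By (14), the drift of $x^2$ tends to $-d/3$. From a given compact set, a regeneration occurs within a bounded number of steps with probability bounded below. The expected number of visits to that set before regeneration is thus bounded. Dynkin's formula then bounds the expected remaining length of the cycle, from $x$, by $C\langle x\rangle^2$. By reversibility, the same bound holds for the expected elapsed length given $\Phi_0=x$.

**Step 2. An approximate eigenfunction.** Let $h$ be either $f-\pi(f)$ or the constant $1$, with limits $h_\pm$ at $\pm\infty$. Let $\Gamma_a$ be a gamma variable with shape $a$, and $\mathsf K_a$ the modified Bessel function. For $|\arg y|\le\pi/4$ put
$$\Lambda(y)=\mathbb Ee^{-y^2/(4\Gamma_a)}=2(y/2)^a\mathsf K_a(y)/\Gamma(a).$$
Then $\Lambda''-(d+1)\Lambda'/y=\Lambda$. The expansion of $\mathsf K_a$ at zero and its exponential decay give $|\Lambda-1|\le C\min(1,|y|^2)$, and $|\Lambda^{(l)}(y)|\le C|y|^{2-l}$ for $l=1,2,3$.

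Let $z_\pm=(-6iuh_\pm)^{1/2}$. Let $\beta$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For $\pm x>0$ put
$$g(x)=1+\beta(x)\big(\Lambda(z_\pm|x|)-1\big).$$
Then $|g^{(l)}|\le Cu\langle x\rangle^{2-l}$ for $l=1,2,3$. By (14), $Pg-g=-iuhg+O(u/\langle x\rangle)$. Hence $\delta_u=e^{iuh}Pg-g$ satisfies
$$|\delta_u(x)|\le C(u/\langle x\rangle+u^2),\qquad\pi(\delta_u)=iu\,\pi(hg)+O(u^2),\tag{15}$$
where the second relation uses $\pi P=\pi$.

**Step 3. The cycle sum.** Index a cycle by $t=1,\dots,\tau$, and let $S_t=\sum_{s\le t}h(\Phi_s)$. Since $g=1$ on $I$, telescoping $e^{iuS_t}g(\Phi_{t+1})$ gives
$$\mathbb Ee^{iuS_\tau}-1=\mathbb E\sum_{t=1}^\tau e^{iuS_{t-1}}\delta_u(\Phi_t).$$
We have $|e^{iuS_{t-1}}-1|\le C\min(1,ut)$. By Step 1, Jensen's inequality and (15), the right-hand side equals $\mathbb E\tau\,\pi(\delta_u)+O(u\omega(u))$, where
$$\omega(u)=u+\int_1^\infty x^{-d-2}\min(1,ux^2)\,dx=O\big(u^{\min(1,(d+1)/2)}\log(1/u)\big).$$

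The density of $\pi$ is $c|x|^{-d-1}(1+O(x^{-2}))$. For $\operatorname{Re}z\ge0$ we have $\int_0^\infty x^{-d-1}(e^{-zx^2}-1)\,dx=\frac12\Gamma(-d/2)z^{d/2}$, and $\Gamma(-d/2)<0$. Using these two facts to evaluate $\pi(h(g-1))$, we find, for some $c_1>0$,
$$\mathbb Ee^{iuS_\tau}=1+iu\,\mathbb E\tau\,\pi(h)+c_1\sum_\pm(-iuh_\pm)^a+O(u\omega(u)).$$

For $h=f-\pi(f)$, this is $(\mathcal R)$ in the stated range of $\rho$. For $h=1$, it gives $1-\mathbb E\cos(u\tau)=O(u^a)$. The truncation inequality for characteristic functions then yields $\mathbb P(\tau>x)=O(x^{-a})$. As $\xi^*\le C\tau$, Condition $(\mathcal M)$ follows.

Finally, the chain is aperiodic and positive Harris recurrent. From any starting point it can be coupled to the stationary chain after a finite time. With probability tending to one, only the first block is affected. This changes $\phi^\circ$ by at most $2/k$ and the ergodic average by $O_{\mathbb P}(1/n)$, so the proof of Theorem 1 still applies. ∎
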